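\documentclass{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{dsfont}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\one}{\mathds{1}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{The Friedkin-Johnsen model with vanishing stubbornness on infinite networks: a sharp two-camp bound on abelian groups and the possible limits for finitely many camps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a finite strongly connected network, the Friedkin-Johnsen model with vanishing stubbornness weights each agent by its centrality times its stubbornness. We study what replaces this rule on countable networks. Let two camps start from the opinions $1$ and $0$, let the first be $r>1$ times as stubborn as the second, and suppose that the time averages of the DeGroot opinions tend to $\theta$. If the weights are translation invariant on an abelian group, then for camps of any shape the limit points of the steady state lie between $(1-r^{-\theta})/(1-r^{-1})$ and $r\theta/(r\theta+1-\theta)$. Neither bound can be improved in this class. The proof shows that the Sparre Andersen-Spitzer identity for half-spaces holds as an inequality for arbitrary sets. For general networks with finitely many camps, we characterize the functions of the stubbornness ratios that occur as limits, and we realize all of them on one undirected regular graph.
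\end{abstract}

\section{Introduction}
The Friedkin-Johnsen (FJ) model~\cite{FJ} describes the opinions of a set of agents through the recursion
\begin{equation}\label{eq:FJ}
y(k+1)=(I-\Sigma)Wy(k)+\Sigma y_0\,,\quad y(0)=y_0\,.
\end{equation}
Opinions take values in $[0,1]$, and the row stochastic matrix $W$ collects the weights that the agents give to one another. The matrix $\Sigma$ is diagonal. Its entry $\sigma_i$ is the \emph{stubbornness} of agent $i$, and $\lambda_i=1-\sigma_i$ is the \emph{susceptibility}. The choice $\Sigma=0$ gives the DeGroot model~\cite{DeGroot}, with solution $W^ky_0$.

Pironti~\cite{Pironti} let $\Sigma=\sigma\tilde\Sigma$ tend to zero along a fixed direction $\tilde\Sigma$, extending a result known for $\tilde\Sigma=I$~\cite{Prosku}. He proved that, if $W$ is finite and irreducible with stationary distribution $\alpha$, all steady state opinions tend to $\alpha^T\tilde\Sigma y_0/\alpha^T\tilde\Sigma\one$. Suppose for instance that a camp $C$ starts from the opinion $1$, that the other agents start from $0$, and that the members of $C$ are $r>1$ times as stubborn as the others. The quasi-consensus value is then
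\begin{equation}\label{eq:finite}
\frac{r\theta}{r\theta+1-\theta}\,,
\end{equation}
where $\theta=\sum_{i\in C}\alpha_i$ is the limit of the time averages of the DeGroot opinions.

In that theorem the network is fixed while $\sigma$ vanishes, and in a large society $\sigma$ may have to be extremely small before~\eqref{eq:finite} is accurate. On a ring of $2000$ agents, for example, $\sigma=10^{-6}$ is not enough (Section~\ref{sec:num}). The opposite order of limits leads to infinite networks. There a stationary distribution need not exist, the value~\eqref{eq:finite} is only an upper bound, and one can ask how much influence a camp is still sure to gain by being stubborn.

Our main result answers this question for two camps when the weights are translation invariant on an abelian group. This class contains the lattices of every dimension, with directed or undirected links of any range. If the time averages of the DeGroot opinions tend to $\theta$, then for a set $C$ of any shape every limit point of a steady state opinion is at least
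\begin{equation}\label{eq:lower}
\frac{1-r^{-\theta}}{1-r^{-1}}\,.
\end{equation}
For $\theta=1/2$ the odds in favor of $C$ are thus at least $\sqrt r$, against $r$ in~\eqref{eq:finite}, and a half-space of the nearest neighbor lattice attains the bound. For the other values of $\theta\in(0,1)$ it is attained with long range directed weights. The bound comes from an inequality that holds for every $\sigma$ and whose equality cases we determine (Theorem~\ref{thm:main}).

Our second result concerns arbitrary networks with finitely many camps. It characterizes the functions of the direction that can be limits of the model, and shows that one undirected Cayley graph produces all of them (Theorem~\ref{thm:class}). On that graph stubbornness can bring no gain at all, so commutativity cannot be dropped from the first result.

We refer to~\cite{Prosku} for background on the FJ model. Recent studies of finite networks treat stubbornness that decreases in time~\cite{Ballotta} and the social powers obtainable by choosing the susceptibilities~\cite{Tian}. Large rapidly mixing networks with stubborn agents are studied in~\cite{Acemoglu}, and DeGroot dynamics on infinite graphs in~\cite{Elboim}. The closest mathematical results belong to fluctuation theory. The equality case of Theorem~\ref{thm:main} is the identity of Sparre Andersen~\cite{Andersen} and Spitzer~\cite{Spitzer}, and the comparison of partial sums with the cycles of a permutation comes from~\cite{Spitzer}. A link between such identities and free Lie algebras goes back to Sch\"utzenberger~\cite{Schutz}. The inequality for arbitrary sets (Lemma~\ref{lem:walk}) is, to our knowledge, new. It also yields a bound of Friedland and Hayman~\cite{FH} for Brownian motion in cones, together with its analogue for stable processes.

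Section~\ref{sec:prel} collects tools and elementary facts. The two theorems are proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:num}. Section~\ref{sec:concl} indicates what remains open.

\section{Notation and Preliminaries}\label{sec:prel}
We write $\one$ for the vector of ones, $\one_A$ for the indicator of a set $A$, $\|\cdot\|$ for the supremum norm, $[n]$ for $\{1,\dots,n\}$, and $\mu^{*n}$ for the convolution powers of a measure. Multi-indices $k\in\mathbb{N}^m$ are used in the usual way, and $e_1,\dots,e_m$ are the unit vectors.

Let $R$ be the algebra of rational polynomials in noncommuting letters $\omega_1,\dots,\omega_n$. Let $L$ be the smallest subspace of $R$ that contains the letters and is closed under $[f,g]=fg-gf$. It is spanned by elements that are homogeneous in each letter. For nonempty $B\subseteq[n]$, let $L_B$ be the part of $L$ of degree one in each $\omega_b$ with $b\in B$ and of degree zero in the other letters. Then
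\begin{equation}\label{eq:dim}
\dim L_B=(|B|-1)!\,.
\end{equation}
Moreover $R$ is the enveloping algebra of $L$, so the Poincar\'e-Birkhoff-Witt (PBW) theorem applies: for any totally ordered basis of $L$, the products $f_1f_2\cdots f_k$ of basis elements with $k\geq0$ and $f_1\leq\dots\leq f_k$ form a basis of $R$. These facts can be found in~\cite{Reutenauer}.

A smooth function $g$ on $(0,\infty)^m$ is \emph{completely monotone} if $(-1)^{|k|}\partial^kg\geq0$ for all $k\in\mathbb{N}^m$. By the multivariate Bernstein theorem~\cite[Theorem~2.2]{ScottSokal}, this holds if and only if
\begin{equation}\label{eq:bernstein}
g(p)=\int_{[0,\infty)^m}e^{-p^Tv}\,\nu(dv)
\end{equation}
for a positive measure $\nu$, which is then unique.

Three properties of the simple random walk on $\Z^2$, started at the origin, will be needed.
\begin{itemize}
\item[(P1)] The number of sites visited by time $n$, divided by $\pi n/\log n$, tends to $1$ in probability~\cite{DE}.
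\item[(P2)] If $\tau_\rho$ is the time needed to visit all sites of norm at most $\rho$, then $\log\tau_\rho/\log^2\rho$ is bounded in probability as $\rho\to\infty$~\cite{DPRZ}.
\item[(P3)] For fixed $\epsilon\in(0,1)$ and $\rho=o(\sqrt N)$, the probability of visiting a site of norm at most $\rho$ during $[\epsilon N,N]$ tends to $0$. This follows from Donsker's theorem, since planar Brownian motion does not return to the origin.
\end{itemize}

The following two assumptions are in force throughout.
\begin{assumption}\label{ass:W}
The set of agents is finite or countable, and $W$ is nonnegative, row stochastic and irreducible.
\end{assumption}
\begin{assumption}\label{ass:camps}
The agents are partitioned into camps $C_1,\dots,C_m$, some of which may be empty. The members of $C_a$ have stubbornness $\sigma p_a$, where $p\in(0,\infty)^m$ is the direction and $0<\sigma<1/\|p\|$.
\end{assumption}

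Put $\Lambda=I-\Sigma$. Since $\|\Lambda W\|<1$, the solution of~\eqref{eq:FJ} converges uniformly to $\bar y=Hy_0$, where
\begin{equation}\label{eq:H}
H=\sum_{n\geq0}(\Lambda W)^n\Sigma
\end{equation}
is row stochastic. We also use $u=W\bar y$, whose entry $u_i$ is the average opinion heard by agent $i$ at steady state. From $\bar y-u=\Sigma(y_0-u)$ we get
\begin{equation}\label{eq:uy}
\|\bar y-u\|\leq\sigma\|p\|\,.
\end{equation}
We denote by $X_0,X_1,\dots$ the Markov chain with transition matrix $W$, and by $\E_i$ the expectation given $X_0=i$.

Whether the agents come to agree is settled by a standard compactness argument.
\begin{lemma}\label{lem:liouville}
If every bounded solution of $Wh=h$ is constant, then $\bar y_i-\bar y_j\to0$ as $\sigma\to0^+$, for all $i$, $j$, $p$ and $y_0$. Otherwise this fails for some $y_0$.
\end{lemma}
\begin{proof}
Every sequence $\sigma\to0^+$ has a subsequence along which $\bar y$ converges entrywise. By~\eqref{eq:uy} and dominated convergence the limit solves $Wh=h$, which gives the first claim. A nonconstant bounded solution, rescaled to $[0,1]$ and taken as $y_0$, is the steady state for every $\sigma$.
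\end{proof}

For the first theorem we specialize to two opposed camps.
\begin{assumption}\label{ass:two}
There are two camps $C$ and $D$, the direction is $p=(r,1)$ with $r>1$, and $y_0=\one_C$.
\end{assumption}
In this case we write $\lambda_C=1-r\sigma$, $\lambda_D=1-\sigma$ and $z=1-1/r$, and we denote by $\theta_i(n)=(W^n\one_C)_i$ the DeGroot opinions. Agent $i$ has \emph{DeGroot value} $\theta$ if $n^{-1}\sum_{k=1}^n\theta_i(k)\to\theta$.

\begin{lemma}\label{lem:T}
Under Assumption~\ref{ass:two},
\begin{equation}\label{eq:T}
1-zu_i=\sigma T_i\,,\quad\text{where}\quad T_i=\sum_{n\geq0}\E_i\prod_{k=1}^n\lambda_{X_k}\,.
\end{equation}
If moreover agent $i$ has DeGroot value $\theta$, then
\begin{equation}\label{eq:general}
\theta\leq\liminf_{\sigma\to0^+}\bar y_i\leq\limsup_{\sigma\to0^+}\bar y_i\leq\frac{r\theta}{r\theta+1-\theta}\,.
\end{equation}
\end{lemma}
\begin{proof}
We have $\sigma\Sigma^{-1}\one=\one-z\one_C$. Multiplying by $WH$ and using~\eqref{eq:H} gives $\sigma\sum_n(W\Lambda)^n\one=\one-zu$, which is~\eqref{eq:T}.

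Let $A_n$ be the fraction of $X_1,\dots,X_n$ lying in $C$, and put $a_n=\E_iA_n$, so that $a_n\to\theta$. The product in~\eqref{eq:T} is a convex function of $A_n\in[0,1]$. Hence
\begin{equation*}
\lambda_C^{na_n}\lambda_D^{n(1-a_n)}\leq\E_i\prod_{k=1}^n\lambda_{X_k}\leq a_n\lambda_C^n+(1-a_n)\lambda_D^n\,.
\end{equation*}
Put $n=\lfloor t/\sigma\rfloor$ and integrate over $t>0$. All three terms are at most $e^{1-t}$. By dominated convergence, the limit points of $\sigma T_i$ lie between $1/(r\theta+1-\theta)$ and $\theta/r+1-\theta$. Now~\eqref{eq:general} follows from~\eqref{eq:T} and~\eqref{eq:uy}.
\end{proof}

\begin{assumption}\label{ass:abelian}
The agents form an abelian group, and $w_{ij}=\mu(j-i)$ for a probability measure $\mu$.
\end{assumption}
\begin{remark}\label{rem:CD}
Under Assumption~\ref{ass:abelian} the hypothesis of Lemma~\ref{lem:liouville} holds, by the Choquet-Deny theorem~\cite{CD}. All agents then have the same limit points.
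\end{remark}

\section{Main results}\label{sec:main}
By~\eqref{eq:T}, a lower bound on the opinions amounts to an upper bound on $T_i$. When $C$ is a half-line of $\Z$, fluctuation theory computes $T_i$ exactly, by cutting a path at its minimum. A general set provides no order and hence no minimum. We replace the cutting by a dimension count.

\begin{lemma}\label{lem:comb}
Let $\mathcal A$ be any family of nonempty subsets of $[n]$. Let $N_1$ be the number of orderings $(b_1,\dots,b_n)$ of $[n]$ with $\{b_1,\dots,b_k\}\in\mathcal A$ for every $k\in[n]$. Let $N_2$ be the number of permutations of $[n]$ all of whose cycles, viewed as sets, belong to $\mathcal A$. Then $N_1\leq N_2$.
\end{lemma}
\begin{proof}
Choose a basis of $L$ whose elements are homogeneous in each letter. It contains a basis of each $L_B$. Order it so that the elements lying in some $L_B$ with $B\notin\mathcal A$ precede all the others.

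Let $R_1$ be the span of the $n!$ words $\omega_{b_1}\cdots\omega_{b_n}$ that use each letter once. The PBW products are homogeneous in each letter, so those lying in $R_1$ form a basis of $R_1$. Such a product is specified by a partition of $[n]$ and by one basis element of $L_B$ for each block $B$. By~\eqref{eq:dim}, a given partition carries $\prod_B(|B|-1)!$ products. This is also the number of permutations whose cycles are the blocks. Therefore exactly $n!-N_2$ of the products have a block outside $\mathcal A$.

By the choice of the order, the first factor of each of these products lies in some $L_B$ with $B\notin\mathcal A$. Every word in the expansion of the product then begins with the letters of $B$, in some order, so it is not one of the $N_1$ words counted in the statement. We have found $n!-N_2$ linearly independent elements in the span of $n!-N_1$ words. Hence $N_1\leq N_2$.
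\end{proof}

\begin{lemma}\label{lem:walk}
Let $S_n=Y_1+\dots+Y_n$ be a random walk with independent, identically distributed steps, in a countable abelian group or in $\R^d$. For a Borel set $A$ put $q_0(A)=1$ and $q_n(A)=\Prob(S_1,\dots,S_n\in A)$. Then, coefficient by coefficient,
\begin{equation}\label{eq:walk}
\sum_{n\geq0}q_n(A)\zeta^n\leq\exp\sum_{n\geq1}\frac{\zeta^n}{n}\Prob(S_n\in A)\,.
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:comb} to the random family of nonempty sets $B\subseteq[n]$ with $\sum_{b\in B}Y_b\in A$. This family is well defined because the group is abelian. Each ordering is counted by $N_1$ with probability $q_n(A)$, and sums over disjoint sets are independent. Taking expectations gives
\begin{equation*}
q_n(A)\leq\frac1{n!}\sum_{\pi}\ \prod_{B\text{ cycle of }\pi}\Prob(S_{|B|}\in A)\,,
\end{equation*}
where $\pi$ runs over the permutations of $[n]$. There are $n!/\prod_k k^{c_k}c_k!$ permutations having $c_k$ cycles of length $k$ for each $k$. So the right-hand side is the coefficient of $\zeta^n$ in the exponential.
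\end{proof}

We can now bound the FJ steady state in terms of the DeGroot trajectory.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:W}--\ref{ass:abelian} hold. For every agent $i$ and every $\sigma\in(0,1/r)$,
\begin{equation}\label{eq:main}
u_i\geq\frac{1-e^{-J_i}}{1-r^{-1}}\,,\quad\text{where}\quad J_i=\sum_{n\geq1}\frac{\lambda_D^n-\lambda_C^n}{n}\,\theta_i(n)\,.
\end{equation}
Equality holds if and only if the translates $C-i$ and $D-i$ are both closed under addition.
\end{theorem}
\begin{proof}
After a translation we may take $i=0$. Write $\lambda_j=\lambda_C+zr\sigma\one_D(j)$ and expand the product in~\eqref{eq:T}. Let $n_1<\dots<n_k$ be the times at which the second summand is chosen, and put $n_0=0$. Summing over $n\geq n_k$ gives
\begin{align*}
T_0=\frac1{r\sigma}\sum_{k\geq0}z^k\sum_{n_1<\dots<n_k}&\ \prod_{l=1}^k\bigl(r\sigma\lambda_C^{\,n_l-n_{l-1}-1}\bigr)\\
&\times\Prob(X_{n_1},\dots,X_{n_k}\in D)\,.
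\end{align*}
The factors in the product are the probabilities of a geometric distribution. Let $S_n$ be the random walk with step law
\begin{equation*}
\tilde\mu=\sum_{g\geq1}r\sigma\lambda_C^{g-1}\mu^{*g}\,,
\end{equation*}
and let $q_k$ refer to this walk. By~\eqref{eq:T},
\begin{equation}\label{eq:sub}
1-zu_0=(1-z)\sum_{k\geq0}q_k(D)z^k\,.
\end{equation}
Apply Lemma~\ref{lem:walk}, with $\tilde\mu^{*k}(D)=1-\tilde\mu^{*k}(C)$ and $\exp\sum_kz^k/k=1/(1-z)$. We obtain
\begin{equation}\label{eq:sub2}
1-zu_0\leq\exp\Bigl(-\sum_{k\geq1}\frac{z^k}{k}\tilde\mu^{*k}(C)\Bigr)\,.
\end{equation}
Since $\lambda_C+zr\sigma=\lambda_D$, we have the power series identity
\begin{align*}
\sum_{k\geq1}\frac{z^k}{k}\Bigl(\frac{r\sigma\zeta}{1-\lambda_C\zeta}\Bigr)^k&=\log\frac{1-\lambda_C\zeta}{1-\lambda_D\zeta}\\
&=\sum_{n\geq1}\frac{\lambda_D^n-\lambda_C^n}{n}\,\zeta^n\,.
\end{align*}
All coefficients are nonnegative, so we may replace $\zeta^n$ by $\mu^{*n}(C)=\theta_0(n)$ and rearrange. The sum in~\eqref{eq:sub2} is therefore $J_0$, and~\eqref{eq:main} follows.

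As $0<z<1$, equality holds if and only if all the coefficients in~\eqref{eq:walk} agree for $A=D$. Let $d_1$, $d_2$ and $d_{12}$ be the values of $\one_D$ at $Y_1$, $Y_2$ and $Y_1+Y_2$. Twice the difference between the coefficients of $\zeta^2$ is
\begin{align*}
&\E\bigl[d_1d_2+d_{12}-(d_1+d_2)d_{12}\bigr]\\
&\quad=\E\bigl[d_1d_2(1-d_{12})+(1-d_1)(1-d_2)d_{12}\bigr]\,.
\end{align*}
By irreducibility $\tilde\mu$ charges every element of the group. So this difference vanishes only if $D$ and $C$ are closed under addition.

For the converse we use the classical argument. Suppose both sets are closed under addition. For $0\leq k<l\leq n$, draw an arrow from $k$ to $l$ if $S_l-S_k\in D$, and from $l$ to $k$ otherwise. There is no directed triangle, so the arrows define a total order on $\{0,\dots,n\}$. The index $k$ comes first exactly when $S_k-S_l\in C$ for all $l<k$ and $S_l-S_k\in D$ for all $l>k$. This event has probability $q_k(C)q_{n-k}(D)$, whence $\sum_kq_k(C)q_{n-k}(D)=1$. Thus the left-hand sides of~\eqref{eq:walk} for $A=C$ and $A=D$ have product $1/(1-\zeta)$. The right-hand sides have the same product, so both inequalities are equalities.
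\end{proof}

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{ass:W}--\ref{ass:abelian} hold, and let some agent have DeGroot value $\theta$. Then for every agent $i$
\begin{equation}\label{eq:range}
\frac{1-r^{-\theta}}{1-r^{-1}}\leq\liminf_{\sigma\to0^+}\bar y_i\leq\limsup_{\sigma\to0^+}\bar y_i\leq\frac{r\theta}{r\theta+1-\theta}\,.
\end{equation}
For each $r>1$ and $\theta\in(0,1)$, the limits produced by networks satisfying these hypotheses include the lower bound and are dense between the two bounds.
\end{corollary}
\begin{proof}
By Remark~\ref{rem:CD} we may assume that agent $i$ has DeGroot value $\theta$. The upper bound is in Lemma~\ref{lem:T}. For the lower bound, write
\begin{equation*}
J_i=\int_\sigma^{r\sigma}\Bigl(s\sum_{n\geq1}(1-s)^{n-1}\theta_i(n)\Bigr)\frac{ds}{s}\,.
\end{equation*}
The expression in parentheses tends to $\theta$ as $s\to0^+$, because Ces\`aro convergence implies Abel convergence. So $J_i\to\theta\log r$, and we conclude by~\eqref{eq:main} and~\eqref{eq:uy}.

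For sharpness, consider on $\Z$ the step law $\mu(\pm j)=c_\pm j^{-3/2}$, $j\geq1$, with $c_\pm>0$. It is attracted to a stable law of index $1/2$, and by Zolotarev's formula~\cite[Section~8.9]{BGT}
\begin{equation*}
\mu^{*n}(\{j>0\})\to\frac12+\frac2\pi\arctan\frac{c_+-c_-}{c_++c_-}\,.
\end{equation*}
Fix a rational number $a=k/N$ in $(\theta,1]$, and choose $c_\pm$ so that this limit is $\theta/a$. On $\Z\times\Z_N$ take as step law the product of $\mu$ and the uniform law, and let $C=\{j>0\}\times B$ with $|B|=k$. The origin has DeGroot value $\theta$.

The second coordinates of $X_1,X_2,\dots$ are independent and uniform. Averaging over them shows that $T_0$ is the same as for the camp $\{j>0\}$ in $\Z$, with $r$ replaced by $1+(r-1)a$. That is an equality case of Theorem~\ref{thm:main}, so
\begin{equation*}
1-zu_0=\sigma T_0\to\bigl(1+(r-1)a\bigr)^{-\theta/a}\,.
\end{equation*}
The limit is continuous in $a$. It equals $r^{-\theta}$ for $a=1$ and tends to $1/(r\theta+1-\theta)$ as $a\to\theta$. These two values correspond to the two bounds in~\eqref{eq:range}.
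\end{proof}

\begin{remark}
The number $1/T_i$ acts as an effective stubbornness of the society. As $\sigma\to0^+$, compare it with the means of $r\sigma$ and $\sigma$ with weights $\theta$ and $1-\theta$. On a finite network it is asymptotic to the arithmetic mean~\cite{Pironti}. On a general network it lies between the harmonic and the arithmetic mean (Lemma~\ref{lem:T}). On an abelian group it lies between the geometric and the arithmetic mean.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} is informative even when the DeGroot opinions have no limit. Let $u_i'$ and $J_i'$ be the quantities obtained by exchanging the roles of $C$ and $D$. Then $J_i+J_i'=\log r$, so $(1-zu_i)(1-zu_i')\leq1/r$. Equivalently,
\begin{equation*}
u_iu_i'\geq r(1-u_i)(1-u_i')\,.
\end{equation*}
Thus at least one camp, when it is the more stubborn one, obtains odds of at least $\sqrt r$ at agent $i$.

The bound~\eqref{eq:main} also holds when the stubbornness varies inside the camps, provided that it is at least $r\sigma$ on $C$, at most $\sigma$ on $D$, and bounded away from $0$. Indeed, the modified update is monotone and does not decrease the original steady state.
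\end{remark}

\begin{remark}
Lemma~\ref{lem:walk} has a consequence in potential theory. Let $Z_t$ be the rotation invariant stable process of index $2s\in(0,2]$ in $\R^d$. Let $\Gamma$ be an open cone with vertex $0$ that covers a fraction $\theta>0$ of the unit sphere. For $Z_0=0$ and $S_n=Z_n$, the right-hand side of~\eqref{eq:walk} is $(1-\zeta)^{-\theta}$, so $q_n(\Gamma)=\bigO(n^{\theta-1})$.

If $\Gamma$ is a Lipschitz cone, its exit time $\tau$ satisfies $\Prob_x(\tau>t)\sim c(x)t^{-\beta/2s}$ for $x\in\Gamma$, with $c(x)>0$~\cite{BS,BPW}. Here $\beta$ is the degree of the homogeneous function that is positive and $s$-harmonic in $\Gamma$ and vanishes outside. Since $q_{n+1}(\Gamma)\geq\E[\one_\Gamma(Z_1)\Prob_{Z_1}(\tau>n)]$, Fatou's lemma gives
\begin{equation*}
\beta\geq2s(1-\theta)\,.
\end{equation*}
Two disjoint Lipschitz cones therefore satisfy $\beta_1+\beta_2\geq2s$, with equality for opposite half-spaces. For $s=1$ these bounds are due to Friedland and Hayman~\cite{FH}. For $s<1$ the best constant in the last inequality was studied in~\cite{TTV}, in connection with the fractional Alt-Caffarelli-Friedman formula. We do not know of an earlier determination of it.
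\end{remark}

We now drop Assumptions~\ref{ass:two} and~\ref{ass:abelian}. We say that agent $i$ has \emph{limit law} $F:(0,\infty)^m\to\R^m$ if
\begin{equation*}
\lim_{\sigma\to0^+}(H\one_{C_a})_i=F_a(p)\quad\text{for all $a$ and $p$}\,.
\end{equation*}
So $F_a(p)$ is the limiting weight of camp $a$ in the opinion of agent $i$. On finite networks the limit laws are $F_a(p)=\alpha_ap_a/\alpha^Tp$, where $\alpha_a$ is now the stationary mass of $C_a$~\cite{Pironti}.

For a sequence $\xi=(\xi_0,\xi_1,\dots)$ in $[m]$, let $\ell_a(\xi,n)$ be the number of $k<n$ with $\xi_k=a$, and put
\begin{equation}\label{eq:Phi}
\Phi_a(\xi)=\sigma p_a\sum_{n:\,\xi_n=a}\ \prod_{b=1}^m(1-\sigma p_b)^{\ell_b(\xi,n)}\,.
\end{equation}
By~\eqref{eq:H}, $(H\one_{C_a})_i=\E_i\Phi_a(\chi)$, where $\chi_n$ is the camp of $X_n$. The next lemma shows that only the coarse behavior of this sequence matters.

\begin{lemma}\label{lem:cont}
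If $\|\ell(\xi,n)-\ell(\xi',n)\|\leq\Delta$ for all $n\leq N$, then
\begin{equation*}
\|\Phi(\xi)-\Phi(\xi')\|\leq2m^2\sigma\|p\|\Delta+\exp\bigl(-\sigma N\min_ap_a\bigr)\,.
\end{equation*}
\end{lemma}
\begin{proof}
Let $G_1,\dots,G_m$ be independent geometric variables on $\{1,2,\dots\}$, with success probabilities $\sigma p_a$. Let $n_a$ be the first $n$ with $\ell_a(\xi,n)=G_a$, or $\infty$ if there is none, and define $n_a'$ in the same way for $\xi'$. Say that $a$ wins for $\xi$ if $n_a=\min_bn_b$. By~\eqref{eq:Phi} this has probability $\Phi_a(\xi)$. The probability that $\min_bn_b>N$ is at most the exponential term in the statement.

Suppose that $a$ wins for $\xi$, with $n_a\leq N$, and that $b\neq a$ wins for $\xi'$. If $n_a\leq n_b'$, then
\begin{equation*}
\ell_a(\xi',n_b')<G_a=\ell_a(\xi,n_a)\leq\ell_a(\xi',n_b')+\Delta\,.
\end{equation*}
As $n_b'$ depends only on $G_b$, these inequalities hold with probability at most $\sigma p_a\Delta$. The case $n_b'<n_a$ is symmetric. Summing over the pairs $(a,b)$ proves the lemma.
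\end{proof}

The agents of the \emph{lamplighter network} are the pairs $(\eta,x)$, where $x\in\Z^2$ and $\eta:\Z^2\to\{0,1\}$ has finite support. Two agents $(\eta,x)$ and $(\eta',x')$ are linked if $x$ and $x'$ are adjacent and $\eta=\eta'$ outside $\{x,x'\}$. Every link has weight $1/16$. This is an undirected Cayley graph of a nonabelian group, and it satisfies the hypothesis of Lemma~\ref{lem:liouville}~\cite{KV}.

\begin{theorem}\label{thm:class}
For $F:(0,\infty)^m\to\R^m$ the following are equivalent.
\begin{itemize}
\item[(a)] $F$ is the limit law of some agent in some network satisfying Assumptions~\ref{ass:W} and~\ref{ass:camps}.
\item[(b)] $\sum_aF_a=1$, $F(cp)=F(p)$ for all $c>0$, and each function $F_a(p)/p_a$ is completely monotone.
\item[(c)] The lamplighter network can be partitioned into camps so that every agent has limit law $F$.
\end{itemize}
\end{theorem}
\begin{proof}
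Clearly (c) implies (a). Assume (a). The first two conditions in (b) are immediate. By~\eqref{eq:Phi}, $\E_i\Phi_a(\chi)/p_a$ is a power series in the variables $1-\sigma p_b$ with nonnegative coefficients, so its derivatives in $p$ have the required signs. On a compact subset of $\{p\in\mathbb{C}^m:\operatorname{Re}p_b>0\ \forall b\}$ we have $|1-\sigma p_b|\leq1-c\sigma$ for some $c>0$ and all small $\sigma$, so the series is bounded there by $1/c$. By Montel's theorem and the identity theorem, it converges to $F_a/p_a$ together with all its derivatives. This proves (b).

The proof that (b) implies (c) has three steps.

\emph{Step 1: a random sequence that produces $F$.} Let $\nu_a$ represent $F_a/p_a$ as in~\eqref{eq:bernstein}. For $k\in\mathbb{N}^m$ put
\begin{equation*}
f_a(k)=\int e^{-\one^Tv}\,\frac{v^k}{k!}\,\nu_a(dv)\geq0\,,
\end{equation*}
and put $f_a(k)=0$ if $k$ has a negative entry. Then
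\begin{equation}\label{eq:series}
F_a(p)=p_a\sum_kf_a(k)(\one-p)^k\,,\quad p\in(0,1]^m\,.
\end{equation}
Comparing coefficients in $\sum_aF_a=1$ gives $\sum_af_a(0)=1$ and
\begin{equation*}
\sum_af_a(k)=\sum_af_a(k-e_a)\,,\quad k\neq0\,.
\end{equation*}
Consider the Markov chain that starts at $0$ and moves from $k$ to $k+e_a$ with probability $f_a(k)/\sum_bf_b(k)$. By induction on $|k|$, it visits $k$ with probability $\sum_bf_b(k)$, so it never meets a zero denominator. It uses the edge from $k$ to $k+e_a$ with probability $f_a(k)$. Let $\xi$ be the sequence of the indices $a$ of its moves. By~\eqref{eq:Phi} and~\eqref{eq:series},
\begin{equation}\label{eq:exact}
\E\Phi(\xi)=F(\sigma p)=F(p)\,.
\end{equation}

\emph{Step 2: a clock and a coarse version of $\xi$.} Start the chain $X_n=(\eta_n,x_n)$ at $(0,0)$. Then $x_n$ is a simple random walk. Given its path, for $n\geq1$ the values of $\eta_n$ at the visited sites are independent fair bits. Let $|\eta|$ be the size of the support of $\eta$, and put
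\begin{equation*}
\kappa(\eta)=\Bigl\lfloor\frac2\pi\,|\eta|\log(1+|\eta|)\Bigr\rfloor\,.
\end{equation*}
By (P1), $\kappa(\eta_n)/n\to1$ in probability. We can thus choose a nonincreasing sequence $\delta(n)\to0$, with $1/\log(n+3)\leq\delta(n)\leq1$, such that
\begin{equation}\label{eq:clock}
\Prob\bigl(|\kappa(\eta_n)-n|>\delta(n)^2n\bigr)\to0\,.
\end{equation}
Divide time into blocks $[t_j,t_{j+1})$, where $t_0=0$, $t_1=1$ and $t_{j+1}=t_j+\lceil\delta(t_j)t_j\rceil$ for $j\geq1$. The number $K_N$ of blocks meeting $[0,N]$ is $\bigO(\log^2N)$, and their greatest length $t_N^*$ is $o(N)$.

In block $j$, at most $4\delta(t_j)^2t_j+2$ times $n$ lie within $\delta(n)^2n$ of an end of the block. This is a vanishing fraction of the block as $j\to\infty$. With~\eqref{eq:clock}, it follows that
\begin{equation}\label{eq:blocks}
\sum_{n\leq N}\Prob\bigl(\kappa(\eta_n)\text{ is not in the block of }n\bigr)=o(N)\,.
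\end{equation}

Define a sequence $\hat\xi$, constant on each block, as follows. On block $j$ it equals the first index $a$ that maximizes the deficit $\ell_a(\xi,t_j)-\ell_a(\hat\xi,t_j)$. The deficits sum to zero at all times. The deficit of $a$ can decrease only in a block assigned to $a$, and it is nonnegative at the start of such a block. Up to time $N$ all deficits therefore lie in $[-t_N^*,mt_N^*]$. Apply Lemma~\ref{lem:cont} with $N=\lceil M/\sigma\rceil$, let $\sigma\to0^+$, and then let $M\to\infty$. By~\eqref{eq:exact},
\begin{equation}\label{eq:coarse}
\E\Phi(\hat\xi)\to F(p)\,.
\end{equation}

\emph{Step 3: the camps.} Subdivide $[0,1)$ into half-open intervals according to the law of $\hat\xi$ on the first block, then according to its conditional law on the second block, and so on. This defines sequences $\hat\xi^v$, $v\in[0,1)$. If $v$ is uniform, $\hat\xi^v$ has the law of $\hat\xi$. The values of $\hat\xi^v$ on the first $K$ blocks depend only on which of at most $m^K$ intervals contains $v$.

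List the sites of $\Z^2$ as $s_1,s_2,\dots$ in order of nondecreasing norm, and put $v(\eta)=\sum_l2^{-l}\eta(s_l)$. We assign the agent $(\eta,x)$ to the camp with index
\begin{equation*}
\hat\xi^{\,v(\eta)}_{\kappa(\eta)}\,.
\end{equation*}
This partition does not depend on $p$ or $\sigma$.

Fix $p$, $M>0$ and $\epsilon\in(0,1)$, and let $N=\lceil M/\sigma\rceil$. The number $Q$ of sites of norm at most $\log^2N$ is of order $\log^4N$. Let $\Omega$ be the event that $x_n$ visits all these sites before time $\epsilon N$, and none of them during $[\epsilon N,N]$. By (P2) and (P3), $\Prob(\Omega)\to1$ as $\sigma\to0^+$.

On $\Omega$, the first $Q$ binary digits of $v(\eta_n)$ do not change during $[\epsilon N,N]$. Given the path of $x_n$, they are independent fair bits. Define $V$ on $\Omega$ by appending new independent fair bits to these digits, and outside $\Omega$ by using new bits only. Then $V$ is uniform on $[0,1)$.

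Except with probability at most $m^{K_N}2^{-Q}$, which tends to $0$, the dyadic interval of length $2^{-Q}$ containing $V$ lies inside one of the intervals for the first $K_N$ blocks. When this and $\Omega$ both occur, we have $\chi_n=\hat\xi^V_n$ for every $n\in[\epsilon N,N]$ such that $\kappa(\eta_n)$ is in the block of $n$. By~\eqref{eq:blocks}, the expected number of $n\leq N$ with $\chi_n\neq\hat\xi^V_n$ is at most $\epsilon N+o(N)$. Lemma~\ref{lem:cont} and~\eqref{eq:coarse} give
\begin{equation*}
\limsup_{\sigma\to0^+}\|\E\Phi(\chi)-F(p)\|\leq2m^2\|p\|M\epsilon+e^{-M\min_ap_a}\,.
\end{equation*}
Let $\epsilon\to0$ and then $M\to\infty$. The agent $(0,0)$ has limit law $F$, and by Lemma~\ref{lem:liouville} so does every agent.
\end{proof}

For two camps, the limit laws are exactly the mixtures of the laws of finite networks. Integrals of this form are familiar from the theory of occupation times~\cite{Lamperti}.

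\begin{corollary}\label{cor:two}
For $m=2$, the conditions of Theorem~\ref{thm:class} hold if and only if $F_2=1-F_1$ and
\begin{equation}\label{eq:mixture}
F_1(p)=\int_{[0,1]}\frac{\alpha p_1}{\alpha p_1+(1-\alpha)p_2}\,\nu(d\alpha)
\end{equation}
for a probability measure $\nu$.
\end{corollary}
\begin{proof}
Such a mixture satisfies (b), because $1/(\alpha p_1+(1-\alpha)p_2)$ is completely monotone. Conversely, assume (b). The function $g=F_1/p_1+F_2/p_2$ is completely monotone and homogeneous of degree $-1$. By uniqueness, its measure $\bar\nu$ in~\eqref{eq:bernstein} satisfies $\bar\nu(cE)=c\bar\nu(E)$ for all $c>0$ and all Borel sets $E$. In the coordinates $v=\rho\,(\alpha,1-\alpha)$ it therefore has the form $d\rho\,\nu(d\alpha)$, and
\begin{equation*}
g(p)=\int\frac{\nu(d\alpha)}{\alpha p_1+(1-\alpha)p_2}\,.
\end{equation*}
Since $g(1,1)=1$, $\nu$ is a probability measure. The mixture~\eqref{eq:mixture} has the same function $g$. For $p_1\neq p_2$, the value $g(p)$ and the relation $F_1+F_2=1$ determine $F(p)$. The case $p_1=p_2$ follows by continuity.
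\end{proof}

\begin{remark}
Let $\nu$ have mass $\theta$ at $1$ and mass $1-\theta$ at $0$. Then $F_1\equiv\theta$, so on the lamplighter network the quasi-consensus value can be independent of the direction. The DeGroot value is then $\theta$ as well, by the case $p=(1,1)$ and the Hardy-Littlewood Tauberian theorem. Hence the lower bound in~\eqref{eq:general} is attained, and Corollary~\ref{cor:main} does not extend to all groups.
\end{remark}

\section{Numerical examples}\label{sec:num}
Both examples in this section are solved in closed form. The first one compares a large finite network with its infinite counterpart.

Consider a ring of $2n$ agents, each giving weight $1/2$ to its two neighbors. Let Assumption~\ref{ass:two} hold, with $C$ and $D$ two arcs of $n$ agents. Define $\gamma_C,\gamma_D>0$ by $\cosh\gamma_C=1/\lambda_C$ and $\cosh\gamma_D=1/\lambda_D$. On $D$ and its two outer neighbors, $\bar y$ is proportional to $\cosh(\gamma_Dx)$, where $x$ is the distance from the midpoint of $D$. The analogous statement holds for $\one-\bar y$ on $C$. Matching the two expressions shows that a border agent of $D$ has the opinion
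\begin{equation}\label{eq:ring}
\frac{g_C(1-g_D)}{g_C+g_D}\,,\quad g_\bullet=\tanh\frac{\gamma_\bullet}{2}\,\tanh\frac{n\gamma_\bullet}{2}\,.
\end{equation}
For the line $\Z$ split into two half-lines, the last factor is replaced by $1$.

Table~\ref{tab:ring} evaluates~\eqref{eq:ring} for $r=4$. Here $\theta=1/2$, the finite network value~\eqref{eq:finite} is $0.8$, and the bound~\eqref{eq:lower} is $2/3$. The ring first follows the line toward $2/3$. It moves to $0.8$ only when $\sigma$ falls well below $1/n^2$.

\begin{table}
\renewcommand{\arraystretch}{1.2}
\centering
\caption{Opinion of a border agent of $D$ for $r=4$, from~\eqref{eq:ring}.}
\label{tab:ring}
\begin{tabular}{|c|c|c|}
\hline
$\sigma$ & Ring of $2000$ agents & Infinite line\\ \hline
$10^{-2}$ & $0.621$ & $0.621$\\ \hline
$10^{-4}$ & $0.662$ & $0.662$\\ \hline
$10^{-6}$ & $0.744$ & $0.666$\\ \hline
$10^{-8}$ & $0.799$ & $0.667$\\ \hline
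\end{tabular}
\end{table}

The second example shows that Corollary~\ref{cor:two} does not extend to three camps. Put $P_0=p_1+p_2+p_3$ and $P_a=P_{a-1}+p_a$ for $a=1,2,3$, and define
\begin{equation*}
F_a(p)=\log_2\frac{P_a}{P_{a-1}}=\frac{p_a}{\log2}\int_0^1\frac{dt}{P_{a-1}+tp_a}\,.
\end{equation*}
Since $P_3=2P_0$, condition (b) of Theorem~\ref{thm:class} holds, so $F$ is a limit law. Every mixture of the laws $\alpha_ap_a/\alpha^Tp$ satisfies $p_2\,\partial F_1/\partial p_2=p_1\,\partial F_2/\partial p_1$. For the present $F$, at $p=\one$ the two sides equal $-1/(12\log2)$ and $-1/(10\log2)$. Hence $F$ is not such a mixture.

\section{Conclusion}\label{sec:concl}
When the DeGroot value exists, the formula for finite networks gives the largest influence that the more stubborn of two camps can obtain as stubbornness vanishes. On abelian groups we have found the smallest, and on general networks we have described all limit laws for finitely many camps. Our examples attaining~\eqref{eq:lower} for $\theta\neq1/2$ use long range weights, so a given short range lattice may satisfy a stronger bound. We also leave open which limit laws occur on abelian groups, already for two camps.

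\end{document}
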